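# The end of the Brillouin peak in vector Euclidean Random Matrix Theory at high density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic vector vibrations around Poisson distributed centres are studied rigorously, in order to decide at which momentum, and in what way, a Brillouin peak turns into the density of states. The thermodynamic limit is taken first, and the density $\rho$ is then sent to infinity. For the Gaussian model of Ciliberti *et al.*, with widths $\sigma_L<\sigma_T$, it is proved that i) at fixed momentum each line is a Lorentzian given by the one-loop self-energy, ii) on the scale of the band of non-propagating modes, the lines stay sharp up to two edges $p_{L,T}\simeq\sigma_{L,T}\sqrt{\log\rho}$, iii) at each edge the line has a closed form, in terms of a geometric mean over a $3\times3$ Gaussian matrix, iv) for $p$ bounded away from zero, the longitudinal and transverse lines coincide asymptotically if and only if $p-p_T\to+\infty$. The formula in iii) holds for a class of force constants with superexponentially decaying Fourier transform and well separated edges.

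## I. Introduction

Inelastic scattering from a glass measures different things at different transferred momenta $p$. At small $p$ it shows a Brillouin peak, which belongs to a sound wave of definite polarization [1]. At large $p$ the particles scatter independently, and the one-excitation spectrum is the vibrational density of states (VDOS). A theory of glassy vibrations should explain how the first kind of spectrum becomes the second.

Euclidean Random Matrix Theory [2,3] contains both limits. Ciliberti, Grigera, Martín-Mayor, Parisi and Verrocchio [4] extended it to vector displacements and made two observations. If $\rho\to\infty$ at fixed $p$, there are two sharp lines, one longitudinal and one transverse. If $p\to\infty$ at fixed $\rho$, both lines tend to the VDOS, which is dominated by a band of non-propagating modes ("glassons"). The two limits therefore do not commute. We ask what lies between them: *at which momentum does a dense system lose the distinction between the two polarizations, and what is the shape of the line as the peak disappears?*

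The expansion in $1/\rho$ cannot answer this, because it fails inside the glasson band, as was already noticed in Ref. [2]. The band has been treated by approximate resummations: the sum of planar ("cactus") diagrams in Ref. [4], and later self-consistent schemes for the scalar model [5,6]. Most subsequent analytical work concerns small momenta, where the $p^2$ linewidth of Ref. [4] was corrected to $p^4$ [7,8]. The approach to the VDOS has been seen numerically in the scalar model [9]. The rigorous high-density results of Bordenave [10] concern the eigenvalue distribution of matrices without the translational sum rule. We know of no earlier exact line shape in the crossover.

Here we determine it in the high-density limit for the Gaussian model of Ref. [4]. The centres are uncorrelated, and the longitudinal and transverse force constants are

$$\hat f_a(q)=f_0\,e^{-q^2/2\sigma_a^2},\qquad a=L,T,\qquad f_0>0,\quad\sigma_L<\sigma_T. \tag{1}$$

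The glasson band has width of order one in the variable $E=(\omega^2-\rho f_0)/\sqrt\rho$. On this scale each Brillouin peak stays sharp until $t_a=\sqrt\rho\,\hat f_a(p)$ becomes of order one, which happens at

$$p_a=\sigma_a\sqrt{\log(\rho f_0^2)} .$$

We call $p_a$ the *phonon edge*. Our main result is that, when $p-p_a\to0$ and $t_a\to t<\infty$, the resolvent in the variable $E$ tends to

$$G_a(z)=\frac1{t+\Lambda_a(z)}, \tag{2}$$

where

$$\log\Lambda_L=\mathbb E\log(z-V_{33}),\qquad \log\Lambda_T=\tfrac12\,\mathbb E\big[\operatorname{tr}\log(z-V)-\log(z-V_{33})\big]. \tag{3}$$

The momentum points along the third axis, and $V$ is the centred Gaussian symmetric matrix with $\mathbb E\,V_{\mu\nu}V_{\sigma\tau}=\int f_{\mu\nu}f_{\sigma\tau}\,d^3x$. Far from both edges and between them, the longitudinal line is Gaussian while the transverse one is still sharp. The two lines merge only when $p-p_T\to+\infty$.

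The reason is that the phonons act on the glassons as a hard wall in momentum space, which leaves a random Wiener–Hopf problem. Its solution at the wall is a version of the Szegő formula of prediction theory [11,12]. Related formulas appear in Spitzer's identity [13] and in the Markov–Krein transform [14]. These ideas are classical; what is new is that they govern the structure factor of a Euclidean random matrix.

Section II rewrites the model exactly in Fock space. Section III derives the high-density limit for general force constants and proves Eq. (2). Section IV follows the Gaussian model through all ranges of momentum, and Section V contains the conclusions.

## II. The vector theory in Fock space

Let $\mathcal X$ be a Poisson process of density $\rho$ in $\mathbb R^3$, and let $x_1,\dots,x_N$ be its points in a large cube. The dynamical matrix is

$$(M\varphi)_i=\sum_{j\ne i}f(x_i-x_j)(\varphi_i-\varphi_j),\qquad\varphi_i\in\mathbb C^3 .$$

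Throughout, $f$ is bounded and integrable, its values are real symmetric matrices, and it is isotropic:

$$\hat f(q)=\int f(x)e^{iq\cdot x}d^3x=\hat f_L(|q|)\,\pi_L(q)+\hat f_T(|q|)\,\pi_T(q),\qquad\hat f(0)=f_0I .$$

Here $\pi_L(q)$ projects on $q$, and $\pi_T=1-\pi_L$. We take $\mathbf p=pe_3$ with $p>0$, $e_L=e_3$ and $e_T=e_1$. Without an argument, $\pi_a$ means $\pi_a(e_3)$.

The *line* $\mu_a$ is the thermodynamic limit of the spectral measure of $(M-\rho f_0)/\sqrt\rho$ in the unit vector $N^{-1/2}e^{i\mathbf p\cdot x_i}e_a$. Up to a kinematic factor it is the dynamic structure factor, written in the variable $E$. We put $G_a(z)=\int(z-E)^{-1}\mu_a(dE)$ for $\operatorname{Im}z>0$. Convergence of measures always means weak convergence.

Consider the bosonic Fock space over $L^2(\mathbb R^3)$, tensored with $\mathbb C^3$. Write $\int_k=\int d^3k/(2\pi)^3$ and $[a_k,a^\dagger_{k'}]=(2\pi)^3\delta(k-k')$. Let $\Omega$ be the vacuum, $\Omega_a=\Omega\otimes e_a$, $P$ the total momentum of the quanta, and $Q=\mathbf p+P$. A vector is *finite* if its number of quanta is bounded. Define

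$$W(q,q')=\hat f(q-q')-\hat f(q),\qquad A^\dagger=\int_ka_k^\dagger\,W(Q+k,Q),$$

$$C=\int_k\int_{k'}a_k^\dagger\big[\hat f(k-k')-\hat f(Q+k+k')\big]a_{k'},$$

$$H=-\sqrt\rho\,\hat f(Q)+A+A^\dagger+\rho^{-1/2}C. \tag{4}$$

The vertex of Ref. [4] is $-\rho W$. Equation (4) is an operator counterpart of the expansions of Refs. [4,8], written in the frame of one particle as in polaron theory [15].

On states with $n$ quanta, $A$ and $A^\dagger$ have norm $O(\sqrt{n+1})$, because $\hat f\in L^2$. The norm of $C$ is at most $2n\|f\|_\infty$, because each of its two kernels is multiplication by $f$ in position space, up to a reflection and a shift of momentum. These bounds are uniform in $p$ and $\rho$. We shall use the following form of Carleman's criterion.

**Lemma 1.** *On $\bigoplus_{n\ge0}\mathcal H_n$, let $T_0$ be self-adjoint in each $\mathcal H_n$. Let $T_1$ be symmetric and map $\mathcal H_n$ to $\mathcal H_{n-1}\oplus\mathcal H_{n+1}$ with norm $O(\sqrt{n+1})$. Then $T_0+T_1$ is essentially self-adjoint on the finite vectors in the domain of $T_0$.*

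*Proof.* If $(T_0+T_1)^*u=\pm iu$, each component $u_n$ is in the domain of $T_0$, and the equation holds componentwise. Pair it with $u_n$, sum over $n\le m$ and take imaginary parts. This gives

$$\sum_{n\le m}\|u_n\|^2\le c\sqrt{m+1}\,\|u_m\|\,\|u_{m+1}\|.$$

The right side has lower limit zero, since $\sum\|u_m\|\|u_{m+1}\|<\infty$. Hence $u=0$. ∎

**Proposition 2.** *For every $\rho$ and $p$ the thermodynamic limit exists in probability, and $G_a(z)=\langle\Omega_a,(z-H)^{-1}\Omega_a\rangle$.*

*Proof.* Consider displacements of the whole process of the form

$$\varphi_x=e^{i\mathbf p\cdot x}\,\Psi\big((\mathcal X\setminus\{x\})-x\big). \tag{5}$$

The infinite dynamical matrix preserves this form, and acts on $\Psi$ by

$$\mathcal M\Psi(\mathcal X)=\sum_{y\in\mathcal X}f(y)\Big[\Psi(\mathcal X)-e^{i\mathbf p\cdot y}\,\Psi\big(((\mathcal X\cup\{0\})\setminus\{y\})-y\big)\Big].$$

We use two standard facts [16]. The first is the Mecke formula,

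$$\mathbb E\sum_{y\in\mathcal X}F(y,\mathcal X\setminus\{y\})=\rho\int\mathbb E\,F(y,\mathcal X)\,d^3y .$$

The second is the Wiener–Itô isomorphism between Fock space and $L^2$ of the Poisson process. It sends the coherent vector of a Schwartz function $\alpha$ to

$$\mathcal E_\alpha=e^{-\sqrt\rho\int\alpha}\prod_{x\in\mathcal X}\big(1+\alpha(x)/\sqrt\rho\big).$$

With $\alpha_y=\alpha(\cdot-y)$, the Mecke formula gives

$$\langle\mathcal E_\beta,\mathcal M\mathcal E_\alpha\rangle=\int d^3y\,f(y)\big(\sqrt\rho+\bar\beta(y)\big)\Big[\big(\sqrt\rho+\alpha(y)\big)e^{\langle\beta,\alpha\rangle}-e^{i\mathbf p\cdot y}\big(\sqrt\rho+\alpha(-y)\big)e^{\langle\beta,\alpha_y\rangle}\Big].$$

Since $a_k\mathcal E_\alpha=\hat\alpha(k)\mathcal E_\alpha$ and $e^{iP\cdot y}\mathcal E_\alpha=\mathcal E_{\alpha_y}$, this is the matrix element of $\rho f_0+\sqrt\rho H$. Expanding in powers of $\alpha$ and $\beta$ shows that $\mathcal M=\rho f_0+\sqrt\rho H$ on the span of the vectors $\alpha^{\otimes n}\otimes e$. This span is a core for $H$, by Lemma 1 and the boundedness of $H$ at each fixed $n$.

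Take $\Psi$ in this span, put $r=(z-H)\Psi-\Omega_a$, and restrict (5) to the cube. The function $\Psi$ is a polynomial in sums $\sum_x\alpha(x)^m$, so its moments remain uniformly bounded when a fixed number of points is added. By the Mecke formula, the bonds leaving the cube contribute at $x$ an error of mean square at most $c_{\rho,\Psi}\int_{y\notin\text{cube}}\|f(x-y)\|\,d^3y$. The average of this bound over the cube tends to zero.

By the ergodic theorem, the finite-volume resolvent is therefore within $\|r\|/\operatorname{Im}z+o(1)$ of $\langle\Omega_a,\Psi\rangle$, in probability. The same bound holds for $\langle\Omega_a,(z-H)^{-1}\Omega_a\rangle$, and $\|r\|$ can be made arbitrarily small. ∎

In particular, $\mu_a$ has mean $-t_a=-\sqrt\rho\,\hat f_a(p)$. Its variance $\|A^\dagger\Omega_a\|^2$ is bounded uniformly in $p$ and $\rho$.

## III. Analytical results: the phonon edge

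We now let $\rho\to\infty$ along a sequence, and allow $p$ to depend on $\rho$. Split the interaction as

$$A+A^\dagger=V-B-B^\dagger,\qquad V=\int_k\hat f(k)(a_k+a_k^\dagger),\qquad B^\dagger=\int_ka_k^\dagger\hat f(Q+k).$$

Fock space is also $L^2$ of a Gaussian white noise. In that representation $V$ is multiplication by the Gaussian matrix of Eq. (3), and $e^{iP\cdot y}$ translates the noise. The operator $B$ is as large as $V$, but it drops out of the limit.

**Theorem 3.** *Suppose that, for $k=0$ and for almost every $k$,*

$$\big(z+\sqrt\rho\,\hat f(\mathbf p+k)\big)^{-1}\to R(k)=\big(z+K(k)\big)^{-1}\Pi(k)\qquad(\operatorname{Im}z>0), \tag{6}$$

*where $\Pi(k)$ is an orthogonal projection and $K=\Pi K\Pi$ is Hermitian. Then $(z-H)^{-1}\to(z-H_\infty)^{-1}\Pi(P)$ strongly, where*

$$H_\infty=\Pi(P)\,V\,\Pi(P)-K(P)$$

*acts in the range of $\Pi(P)$. If $\Pi(0)e_a=e_a$, then $\mu_a$ tends to the spectral measure of $H_\infty$ in $\Omega_a$.*

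*Proof.* Lemma 1 applies to $H_\infty$. The momentum $P$ vanishes on the vacuum and has absolutely continuous spectrum on its complement. Hence (6) gives $(z+\sqrt\rho\hat f(Q))^{-1}\to R=R(P)$ strongly.

Fix a finite vector $\Phi$ whose quanta all have momenta in a fixed ball, and put

$$\Psi=\big(z+\sqrt\rho\,\hat f(Q)\big)^{-1}\Phi,\qquad w=-\rho^{-1/2}\int_{|\mathbf p+k|<\rho^{1/6}}a_k^\dagger\Psi .$$

Then $\Psi\to R\Phi$, $\|w\|=O(\rho^{-1/4})$ and $\|\hat f(Q)\Psi\|=O(\rho^{-1/2})$. In $B\Psi=\int_ka_k\hat f(Q)\Psi$ only the fixed ball contributes, so $B\Psi\to0$. The vector $w$ is chosen to cancel $B^\dagger\Psi$:

$$B^\dagger\Psi+\sqrt\rho\,\hat f(Q)w=\int_{|\mathbf p+k|\ge\rho^{1/6}}a_k^\dagger\hat f(\mathbf p+k+P)\Psi .$$

This tends to zero, because $\hat f\in L^2$ and $P$ is bounded on the support of $\Psi$. The remaining terms of $Hw$ tend to zero, as does $\rho^{-1/2}C\Psi$. Thus $(z-H)(\Psi+w)\to\Phi-VR\Phi$, and so

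$$(z-H)^{-1}(\Phi-VR\Phi)\to R\Phi . \tag{7}$$

By continuity, (7) holds for every finite $\Phi$.

If $\Pi\Phi=0$, it says that $(z-H)^{-1}\Phi\to0$. If $u$ is a finite vector in the range of $\Pi$ and the domain of $K$, take $\Phi=(z+K)u+(1-\Pi)Vu$. Then (7) reads $(z-H)^{-1}(z-H_\infty)u\to u$. By Lemma 1 the vectors $(z-H_\infty)u$ are dense in the range of $\Pi$. ∎

Call $f$ *steep* if, for $a=L,T$, the function $\hat f_a(q)$ is positive and differentiable for large $q$, and $(\log\hat f_a)'\to-\infty$. Define $p_a$ as the large solution of $\sqrt\rho\,\hat f_a(p_a)=1$. The model (1) is steep, and has $p_T-p_L\to+\infty$.

Suppose that $f$ is steep, that $p\to\infty$, and that $p-p_a\to\kappa_a\in[-\infty,\infty]$ for both $a$. We have $|\mathbf p+k|=p+k_3+o(1)$ and $\pi_a(\mathbf p+k)\to\pi_a$. Therefore $\sqrt\rho\,\hat f_a(|\mathbf p+k|)$ tends to $0$ if $k_3>-\kappa_a$, and to $\infty$ if $k_3<-\kappa_a$. For almost every $k$, Eq. (6) thus holds with

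$$\Pi(k)=\pi_L\,1_{k_3>-\kappa_L}+\pi_T\,1_{k_3>-\kappa_T},\qquad K(k)=0. \tag{8}$$

At $k=0$ the limit is $\sum_a(z+\lim t_a)^{-1}\pi_a$, provided these limits exist in $[0,\infty]$. Each branch of phonons has become a flat wall. When the incoming wave sits on one of the walls, the problem can be solved.

**Theorem 4.** *Let $f$ be steep, with $p_T-p_L\to+\infty$. If $p-p_a\to0$ and $t_a\to t\in[0,\infty)$, then $G_a(z)\to1/(t+\Lambda_a(z))$, with $\Lambda_a$ given by (3).*

*Proof.* Let $\mathcal H_\pm$ be the subspaces $\pm P_3\ge0$ of $L^2$ of the noise, with projections $\Pi_\pm$. They intersect in the constants, and complex conjugation exchanges them. Consequently $\mathbb E[FF']=\mathbb EF\,\mathbb EF'$ for $F,F'\in\mathcal H_+$.

By Theorem 3 and Eq. (8), the limiting operator is $\Pi V\Pi-t\,\pi_a|\Omega\rangle\langle\Omega|$. Here $\Pi=\pi_L\Pi_+$ for $a=L$, and $\Pi=\pi_T\Pi_++\pi_L$ for $a=T$.

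Rotations and reflections about $e_3$ show that $(z-\Pi V\Pi)^{-1}$, compressed to $\Omega\otimes\operatorname{Ran}\pi_a$, is a scalar $\gamma(z)$. It is the Stieltjes transform of a probability measure, so it does not vanish. The resolvent identity gives $G_a\to1/(t+1/\gamma)$. It remains to prove that $1/\gamma=\Lambda_a$.

We may assume that $V$ is bounded. Indeed, the truncations $V1_{\|V\|\le m}$ have the same symmetries. As $m\to\infty$ their compressions converge on a core, hence in the strong resolvent sense, and (3) converges by dominated convergence.

For $a=L$, put $D=z-V_{33}$ and $d=1$. For $a=T$, put $d=2$ and eliminate the third component, which is unconstrained. This leaves the $2\times2$ matrix

$$D=z-V_{TT}-V_{T3}(z-V_{33})^{-1}V_{3T},\qquad\det D=\frac{\det(z-V)}{z-V_{33}} .$$

In both cases $D$ is bounded and $\operatorname{Im}D\ge\operatorname{Im}z$. Hence there are unique $d\times d$ matrices $X$ and $Y$, with entries in $\mathcal H_+$ and $\mathcal H_-$ respectively, such that

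$$\Pi_+(DX)=I,\qquad\Pi_-(YD)=I .$$

They are analytic in $z$, and $\mathbb EX=\gamma I$. The entries of $DX$ lie in $\mathcal H_-$, those of $YD$ lie in $\mathcal H_+$, and both matrices have mean $I$.

The translate of $YDX$ by $se_3$ can be written in two ways:

$$\big(e^{isP_3}(YD)\big)\big(e^{isP_3}X\big)=\big(e^{isP_3}Y\big)\big(e^{isP_3}(DX)\big).$$

The left side extends to a bounded analytic $L^1$-valued function on $\operatorname{Im}s>0$, continuous up to the real axis. The right side does the same on $\operatorname{Im}s<0$. By the theorems of Morera and Liouville the function is constant. As $s\to i\infty$, the operator $e^{isP_3}$ tends on $\mathcal H_+$ to the expectation. We conclude that, almost surely,

$$YDX=\gamma I,\qquad\text{and therefore}\qquad XY=\gamma D^{-1}.$$

Now differentiate $\Pi_+(DX)=I$ in $z$, multiply on the left by $Y$, and take expectations:

$$\mathbb E[YD'X]=-\mathbb E[(YD)X']=-\gamma'I .$$

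Taking the trace gives

$$-d\,\gamma'/\gamma=\mathbb E\operatorname{tr}(D^{-1}D')=\mathbb E(\log\det D)'=d\,(\log\Lambda_a)'.$$

So $\gamma\Lambda_a$ is constant, and it tends to $1$ as $z\to i\infty$. ∎

Let us write the line on the real axis. Let $\nu$ be the mean eigenvalue distribution of $V$. By isotropy $\operatorname{tr}V$ is independent of the traceless part of $V$, and it is a nondegenerate Gaussian. So $\log\Lambda_a$ is continuous up to the real axis, where it equals $U_a+i\pi\phi_a$. The function $U_a$ is given by (3) with $\log|\cdot|$ in place of $\log$, and

$$\phi_L(E)=\mathbb P(V_{33}>E),\qquad\phi_T(E)=\tfrac32\,\nu\big((E,\infty)\big)-\tfrac12\,\phi_L(E).$$

Both phases lie strictly between $0$ and $1$. For $\phi_T$, note that the number of eigenvalues above $E$, minus $1_{V_{33}>E}$, belongs to $\{0,1,2\}$, and takes both extreme values with positive probability. The limiting line therefore has the density

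$$\frac1\pi\;\frac{e^{U_a}\sin\pi\phi_a}{t^2+2t\,e^{U_a}\cos\pi\phi_a+e^{2U_a}} . \tag{9}$$

This line depends only on the law of the single matrix $V$; the spatial correlations of the disorder have dropped out. Also,

$$\Lambda_L\Lambda_T^2=\exp\Big(3\int\log(z-E)\,\nu(dE)\Big),$$

so the two edge lines together determine $\nu$.

The result can be checked against the diagrams of Ref. [4]. If $V_{33}$ has unit variance, the longitudinal self-energy has the asymptotic expansion

$$z-\Lambda_L(z)=\frac1{2z}+\frac5{8z^3}+\cdots$$

At the wall, each diagram is weighted by the probability that all its intermediate momenta have a positive third component. This probability is $1/2$ for one loop, $3/8$ for two nested loops and $1/4$ for two crossed loops. The crossed diagram, which the cactus approximation omits, thus supplies two fifths of the second coefficient even at infinite density.

## IV. Results for the Gaussian model

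Until subsection D, the force constants are those of Eq. (1). Since $(\hat f_L-\hat f_T)/q^2$ is a Schwartz function, so is $f$.

We first identify the VDOS. The matrix $M$ is the block diagonal matrix with blocks $\sum_jf(x_i-x_j)$, minus the matrix $(f(x_i-x_j))_{ij}$. The latter is positive semidefinite, with trace $N\operatorname{tr}f(0)$. In the variable $E$ it therefore changes the normalized trace of the resolvent by $O(\rho^{-1/2})$. By the central limit theorem the rescaled blocks tend in law to $V$. Hence the VDOS tends to $\nu$.

### A. Fixed $p$: the Brillouin peak (phonons)

Fix $p>0$ and $a$. Put $\omega_a^2=\rho(f_0-\hat f_a(p))$ and $h(q)=\hat f(q)-\hat f_a(p)$. The one-loop self-energy of Ref. [4], evaluated at the bare frequency, is

$$\Sigma(q')=\int_qW(q,q')\big(h(q)+i0\big)^{-1}W(q,q')=\sum_{b=L,T}\Sigma_b(|q'|)\,\pi_b(q').$$

**Theorem 5.** *As $\rho\to\infty$, the line of polarization $a$, in the variable $\omega^2-\omega_a^2$, tends to the Cauchy law with centre $\operatorname{Re}\Sigma_a(p)$ and half-width $-\operatorname{Im}\Sigma_a(p)>0$.*

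The width in frequency is thus of order $\rho^{-1/2}$, the scaling seen at small momenta in the scalar simulations of Ref. [9]. The statement is the analogue of the weak-coupling limit for random Schrödinger operators [17,18], from which we take the idea that crossed contractions are small. Solving a resolvent equation one quantum at a time is borrowed from Ref. [19].

*Proof.* Each eigenvalue $h_b(r)$ of $h$ has one simple zero $r_b>0$, and is bounded away from zero outside a neighbourhood of it. In polar coordinates,

$$\Sigma(q')=\sum_b\int_0^\infty\frac{F_b(r,q')\,dr}{h_b(r)+i0},\qquad F_b(r,q')=\frac1{(2\pi)^3}\int_{|q|=r}W\pi_b(q)W\,dS\ \ge0 .$$

As a function of $r$, $F_b$ is integrable, and it is bounded and Lipschitz near $r_b$, all uniformly in $q'$. By the Plemelj formula, $\Sigma$ is bounded and continuous, and $\operatorname{Im}\Sigma\le0$. Moreover $\operatorname{Im}\Sigma_a(p)<0$, because $W(\mathbf p,\mathbf p)e_a=(f_0-\hat f_a(p))e_a\ne0$.

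*The approximate solution.* The matrix $M-\omega_a^2$ is represented by

$$\tilde H=-\rho h(Q)+\sqrt\rho\,(A+A^\dagger)+C.$$

Fix $z$ with $\eta=\operatorname{Im}z>0$, and fix $\delta\in(0,1)$. Put

$$m=\sup\|\Sigma\|,\qquad\theta=\frac m{m+\eta},\qquad\eta_n=\delta\,\theta^{-n/2},\qquad y_n=\eta+\eta_n .$$

We damp the state with $n$ quanta by the extra amount $\eta_n$:

$$\mathcal G_n(q)=\big[z+i\eta_n+\rho h(q)-\Sigma(q)\big]^{-1},\qquad\Psi_0=\mathcal G_0(\mathbf p)\Omega_a,\qquad\Psi_n=\sqrt\rho\,\mathcal G_n(Q)A^\dagger\Psi_{n-1}.$$

For $\Psi=\sum_n\Psi_n$, the component with $n$ quanta of $(z-\tilde H)\Psi-\Omega_a$ is

$$-i\eta_n\Psi_n+\varepsilon_n-C\Psi_n,\qquad\varepsilon_n=\Sigma(Q)\Psi_n-\sqrt\rho\,A\Psi_{n+1}. \tag{10}$$

Below, $\rho$ is large, $\ell=\rho^{-1}\log\rho$, and the constants $c$ do not depend on $n$, $\rho$ or $\delta$.

*Three integrals.* Let $\Delta(q)=\min(1,\,||q|-r_L|,\,||q|-r_T|)$. Then $\|\mathcal G_n(q)\|\le c/(y_n+\rho\Delta(q))$, so that

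$$g_n(q,q'):=\|\mathcal G_n(q)\|\,\|W(q,q')\|\le c\,\frac{1_{\Delta(q)<1}}{y_n+\rho\Delta(q)}+c\,\frac{\|\hat f(q)\|+\|\hat f(q-q')\|}{y_n+\rho}. \tag{11}$$

Uniformly in the free variables, this gives

$$\int_qg_n(q,q')^2\le\frac c{\rho y_n}, \tag{12}$$

$$\int_qg_n(q,q')\big(1+|q-x|^{-1}\big)\le c\,\ell, \tag{13}$$

$$\int_kg_n(q+k,q)\,g_n(q'+k,q')\le c\,\ell^2\big(1+|q-q'|^{-1}\big). \tag{14}$$

The first two follow by radial integration, using $\int_{|q|=r}|q-x|^{-1}dS\le4\pi r$. For (14), the convolution of the surface measures of two spheres of radii $r$ and $s$ has density at most $2\pi rs/|x|$. This handles the product of the first terms of (11). The second term of (11) is at most $c/\rho$, and its contributions are bounded as in (13).

*Absorption of a quantum.* Put $q_i=\mathbf p+k_1+\dots+k_i$. Then

$$\Psi_n=\rho^{n/2}\int_{k_1,\dots,k_n}\psi_n\,a^\dagger_{k_n}\cdots a^\dagger_{k_1}\Omega,\qquad|\psi_n|\le\eta^{-1}\prod_{i=1}^ng_i(q_i,q_{i-1}).$$

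A Fock vector with unsymmetrized amplitude $\psi$ in $n$ variables has norm at most $\sqrt{n!}\,\|\psi\|_2$. Let $I_{nj}=\rho^n\big\|\int_{k_j}|\psi_n|\big\|_2^2$, the norm being taken in the remaining variables.

Expand this square with two copies $k_j,k_j'$. For $j<n$, first integrate $k_n,\dots,k_{j+2}$ by the Cauchy–Schwarz inequality and (12). Then integrate $k_{j+1}$ by (14), $k'_j$ and $k_j$ by (13), and the rest by (12). For $j=n$ only (13) and (12) are needed. The result is

$$I_{nj}\le c^n\rho^2\ell^4\,\frac{y_jy_{j+1}}{y_1\cdots y_n}\quad(j<n),\qquad I_{nn}\le c^n\rho\,\ell^2\,\frac{y_n}{y_1\cdots y_n}.$$

Both $A\Psi_n$ and $C\Psi_n$ are sums of $n$ terms, according to which $k_j$ is absorbed. The vertex of $A$ is bounded. That of $C$ has bounded $L^2$ norm in the emitted momentum. The term $j=n$ of $\sqrt\rho A\Psi_n$ is exactly $\Sigma^{(n)}(Q)\Psi_{n-1}$, where

$$\Sigma^{(n)}(q')=\rho\int_qW(q,q')\,\mathcal G_n(q)\,W(q,q').$$

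Hence, for $n\ge1$ and with $b_n=c^n\,n!\,y_n^2/(y_1\cdots y_n)$,

$$y_n^2\|\Psi_n\|^2\le b_n,\qquad\|C\Psi_n\|^2\le\rho\ell^2b_n,\qquad\big\|\sqrt\rho A\Psi_n-\Sigma^{(n)}(Q)\Psi_{n-1}\big\|^2\le\rho^3\ell^4b_n. \tag{15}$$

The $b_n$ do not depend on $\rho$. They decay faster than exponentially, because $y_1\cdots y_n\ge\delta^n\theta^{-n(n+1)/4}$. In particular $\Psi$ is in the domain of $\tilde H$. Note also that $\rho\ell^2\to0$ and $\rho^3\ell^4\to0$.

*The self-energy.* In the radial integral for $\Sigma^{(n)}$, replace $\Sigma_b(r)$ by $\Sigma_b(r_b)$ in the denominator. The error is at most

$$c\sum_b\int\frac{\rho\,|\Sigma_b(r)-\Sigma_b(r_b)|\,\|F_b(r,q')\|}{\big(1+\rho\min(1,|r-r_b|)\big)^2}\,dr,$$

which tends to zero uniformly in $n$ and $q'$. What remains is $\sum_b\int F_b\,dr/(h_b+\zeta_b)$, with $\zeta_b=(z+i\eta_n-\Sigma_b(r_b))/\rho$. Here $\operatorname{Im}\zeta_b>0$ and $\operatorname{Re}\zeta_b=O(1/\rho)$. So $\Sigma^{(n)}$ is uniformly bounded, and for each fixed $n$ it tends uniformly to $\Sigma$. By (15) and dominated convergence,

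$$\sum_n\big(\|\varepsilon_n\|^2+\|C\Psi_n\|^2\big)\to0 .$$

*Removal of the damping.* Let $J_n=-\operatorname{Im}\langle\Psi_n,\Sigma(Q)\Psi_n\rangle$, so that $0\le J_n\le m\|\Psi_n\|^2$ and $J_0\le m/\eta^2$. Take imaginary parts in $\langle\Psi_n,\mathcal G_n^{-1}\Psi_n\rangle=\langle\sqrt\rho A\Psi_n,\Psi_{n-1}\rangle$. For each $n\ge1$ this gives

$$y_n\|\Psi_n\|^2+J_n=J_{n-1}+o(1).$$

It follows that $J_n\le\theta J_{n-1}+o(1)$, and then that

$$\limsup_{\rho\to\infty}\eta_n^2\|\Psi_n\|^2\le\eta_n\theta^{n-1}m/\eta^2\le c\,\delta\,\theta^{n/2}.$$

By (15) these bounds may be summed over $n$, and the term $n=0$ is at most $\delta^2/\eta^2$. So the residual (10) has total norm at most $c\sqrt\delta$ in the limit. Since $\langle\Omega_a,\Psi\rangle=(z+i\delta-\Sigma_a(p))^{-1}$, letting $\delta\to0$ proves that

$$\langle\Omega_a,(z-\tilde H)^{-1}\Omega_a\rangle\to\frac1{z-\Sigma_a(p)}.\qquad∎$$

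### B. Growing $p$: through the edges

We return to the variable $E$. Every sequence $p(\rho)$ has a subsequence covered by one of the following cases.

**Theorem 6.** *Let $\rho\to\infty$ in the model (1).*

*(i) If $t_a\to\infty$, the law of $E+t_a$ under $\mu_a$ tends to a point mass at zero.*

*(ii) If $p-p_a\to0$ and $t_a\to t<\infty$, then $\mu_a$ tends to the law with density (9).*

*(iii) If $p-p_b\to\kappa_b\in[-\infty,\infty]$ for $b=L,T$, and $\kappa_a>0$, then $\mu_a$ tends to the spectral measure of $\Pi(P)V\Pi(P)$ in $\Omega_a$, with $\Pi$ given by (8).*

*In particular, $\mu_L$ tends to the Gaussian law of $V_{33}$ if $\kappa_L=+\infty$ and $\kappa_T=-\infty$. Both lines tend to $\nu$ if $\kappa_T=+\infty$.*

*Proof.* For (i), put $w=(z-t_a+\sqrt\rho\hat f(Q))^{-1}A^\dagger\Omega_a$. Then

$$(z-t_a-H)(\Omega_a+w)=z\,\Omega_a+O(\|w\|).$$

The set where $|\sqrt\rho\,\hat f_b(q)-t_a|\le\sqrt{t_a}$ confines $q^2$ to an interval of length $O(t_a^{-1/2})$. It therefore lies in a spherical shell of thickness $O(t_a^{-1/4})$. The amplitude of $A^\dagger\Omega_a$ is bounded by a sum of two Gaussians of fixed width, so its norm on the two shells tends to zero. Outside them the resolvent is $O(t_a^{-1/2})$. Thus $w\to0$, and $G_a(z-t_a)\to1/z$.

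Case (ii) is Theorem 4.

Case (iii) follows from Theorem 3 and Eq. (8). The only point to check arises when $a=L$ and $\kappa_T=0$, since $\Pi(0)$ and $K(0)$ then depend on a subsequential limit of $t_T$. This dependence affects only $\Omega\otimes e_1$ and $\Omega\otimes e_2$. These vectors are odd under the half-turn about $e_3$, while $\Omega_L$ is even, so the limit of $\mu_L$ does not depend on it. ∎

### C. $p>p_T$: the loss of polarization (glassons)

**Theorem 7.** *In the model (1), let $\rho\to\infty$ with $p$ bounded away from zero. The Lévy distance between $\mu_L$ and $\mu_T$ tends to zero if and only if $p-p_T\to+\infty$.*

*Proof.* Sufficiency is part of Theorem 6. For necessity, take a subsequence with $p-p_T\to\kappa<+\infty$ and $t_T\to t\in[0,\infty]$.

Suppose that $t=\infty$. The ratio $t_L/t_T$ stays below a constant smaller than one, so $t_T-t_L\to\infty$. The means of the two lines separate while their variances stay bounded, and the distance cannot vanish.

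Suppose that $t<\infty$. Then $\kappa\ge0$ and $\kappa_L=+\infty$, and both lines converge. The limiting laws have variances $\int_k|\Pi(k)\hat f(k)e_a|^2$. By isotropy $\int_k|\hat f(k)e|^2$ is the same for all unit vectors $e$. The longitudinal variance thus exceeds the transverse one by

$$\int_{k_3<-\kappa}\Big(|\pi_T\hat f(k)e_1|^2-|\pi_T\hat f(k)e_3|^2\Big).$$

The first term may be averaged over $e_1$ and $e_2$. It is then at least $\hat f_T^2/2$, because $\pi_T\hat f(k)\pi_T$ has the eigenvalue $\hat f_T$. The second term equals $(\hat f_T-\hat f_L)^2\sin^2\vartheta\cos^2\vartheta$, where $\vartheta$ is the polar angle of $k$, and is at most $\hat f_T^2/4$. The integral is positive, so the limits differ. ∎

### D. The tail of the force constants as a control parameter

Theorem 3 also shows what replaces the edge when $f$ is not steep. In each of the following examples, (6) is checked by substitution.

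*Power laws.* Let $\hat f_a(q)\sim c_aq^{-s}$ and $\sqrt\rho\,p^{-s}\to\tau<\infty$. Then $\Pi=1$ and $K$ is constant. The lines tend to the mean spectral measures of the $3\times3$ matrix $V-\tau(c_L\pi_L+c_T\pi_T)$.

*A sharp cutoff.* For $f=1_{|x|<1}I$ one has $\hat f_a(q)=-4\pi q^{-2}\cos q+O(q^{-3})$. Let $4\pi\sqrt\rho/p^2\to\tau<\infty$, and let $p\to\vartheta$ modulo $2\pi$. Then $H_\infty=V+\tau\cos(\vartheta+P_3)$. The line is the averaged spectral function of a one-dimensional Anderson model, with hopping $\tau/2$ and a correlated Gaussian potential.

*A pair potential.* If $f$ is the Hessian of $e^{-|x|^2/2}$, then $\hat f_T=0$ and $f_0=0$. It was remarked in Ref. [4] that disorder generates a transverse band when the bare one is absent. At fixed $p$, Theorem 3 identifies this band through $H_\infty=\pi_T(Q)V\pi_T(Q)$. The limiting line has positive variance. It is symmetric about $\omega^2=0$, since $V$ changes the number of quanta by one. It therefore carries as much weight on unstable modes as on stable ones.

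## V. Conclusions

For Poisson centres and the Gaussian force constants (1), the high-density limit gives the following picture.

1. At fixed momentum, the one-loop self-energy gives the limiting Brillouin line exactly, and this line is a Lorentzian.
2. Each branch of phonons ends at its own momentum $p_a$. There the line is given by Eq. (9), to which non-planar diagrams contribute at leading order.
3. Beyond an edge, the line is the spectral measure of a random Wiener–Hopf operator. The polarization remains visible after both peaks have disappeared, and is lost exactly when $p-p_T\to+\infty$.

No rate of convergence has been proved. Since $p_a$ grows only as $\sqrt{\log\rho}$, we expect the curvature of the wall to matter at the densities simulated so far. The results also say nothing about the instability found at low density in Ref. [4], or about correlated equilibrium positions.
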